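# Estimating the Distribution of Random Parameters in Sampled Abstract Parabolic Systems: Rates of Convergence without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the discretization error of least squares estimators for the distribution of random parameters in abstract parabolic systems with unbounded input and output. The data are held fixed while a Galerkin scheme is refined. Sirlanci, Luczak and Rosen proved convergence of a subsequence of these estimators for densities bounded above and below. We obtain rates for the whole sequence.

For any compact family of probability measures on which the mean output is continuous, and for almost every data vector, the fitted outputs converge at least at the square root of the forward rate. For analytic families and coefficients they converge, for almost every data vector, at the full forward rate, measured in the Lipschitz norm with respect to the parameters. No identifiability or second order condition is needed. With analytic coefficients, the full rate also holds for the fit over all probability measures on a box when only the state is discretized. In both analytic settings the estimators approach the solution set at a Hölder rate.

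For two diffusion models, with linear splines of width $h$ in space and elements of degree $k$ on $m$ cells per parameter, the full rate is $h^2+m^{-2k-2}$. In the Dirichlet model, given enough samples, the parameters of truncated uniform, exponential and normal laws converge at this rate for almost every data vector. The exponent of $m$ is exact for uniform laws.

*Keywords*: Distribution estimation, Random parameters, Abstract parabolic systems, Galerkin approximation, Rates of convergence, O-minimal structures.

## 1. Introduction

A transdermal alcohol sensor records ethanol that has diffused from the blood through the skin. The coefficients of this diffusion change from one wearer, device and drinking episode to the next. One response is to regard them as random and to choose their distribution so that the mean output of the model matches pooled data. The fitted model is then used to reconstruct blood alcohol levels [18]. Since the state is infinite dimensional, the fit is computed from a discretized model, and one needs to know how much the discretization affects it.

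Sirlanci, Luczak and Rosen [17] studied this question for systems defined by coercive forms, using the Bochner space formulation of Gittelson, Andreev and Schwab [13]. Their main result, Theorem 5.3 of [17], concerns a compact parametric family of densities bounded above and away from zero. It states that the approximating problems have solutions and that a subsequence converges to a solution of the original problem. They also asked whether first order splines in the random parameters would converge faster than their piecewise constants.

Asserian, Luczak and Rosen [2] later removed the density assumption. They use measures on finite grids and the Prohorov metric framework of Banks and his coauthors [4]. To our knowledge, none of this work gives a rate for the discretized estimators. Rates are known for the forward problem [14]. In related inverse problems, full rates are usually derived from a nondegeneracy or structural hypothesis on the unknown solution [15, 16]; see also [6, Section 4.4.1]. Such hypotheses are hard to check here, and in the biosensor model the minimizers need not even be isolated.

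We prove the following.

1. The convergence theorem of [17] needs neither densities nor bounds on them. For compact families with continuous mean output, and almost all data, the fitted outputs converge at least at the square root of the forward rate (Theorem 5.1(a)).
2. In the analytic settings (A) and (B) of Section 5.1, the square root disappears for almost all data and in Gaussian mean, without any identifiability or nondegeneracy assumption (Theorem 5.1(b)). This is our main result. Setting (B) is the nonparametric problem.
3. In the setting of item 1, with merely measurable coefficients, suitable trial spaces give geometric convergence in the state dimension. The exponent is independent of the number of random parameters (Theorem 5.2).
4. For the diffusion models of [17], with diffusivity bounded away from zero, the rates are explicit. They are attained for uniform laws in the Dirichlet model, where first order splines improve the order in $m$ from two to four (Section 6).

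The main new tool is Theorem 2.1. It bounds, on average over the data, the spread of the outputs of approximate minimizers in the sense of Ekeland [11]. The closest result we know is the genericity theory of Drusvyatskiy, Ioffe and Lewis [10]. In parameter space that theory uses a generic linear perturbation of the objective, which varying the data need not supply. In output space it does not directly apply, because the Galerkin error need not be a function of the output. We use instead the bounded variation of tame functions along lines, a device familiar from [21]. Our forward estimates combine the classical resolvent method [20] with duality for output functionals [12].

The paper is organized as follows. Section 2 treats least squares problems with an approximate model. Sections 3 and 4 introduce the parabolic systems and their Galerkin approximations. Section 5 contains the convergence theorems, Section 6 the examples, and Section 7 some closing remarks. The letter $C$ denotes constants independent of the discretization level, and "almost every" refers to Lebesgue measure on the data space.

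## 2. Least Squares Estimation with an Approximate Model

Let $\Xi$ be a nonempty compact metric space and let $y:\Xi\to\mathbb R^d$ be continuous. Let $y^N:\Xi\to\mathbb R^d$ be approximations for which $\varepsilon_N=\sup_\Xi|y^N-y|$ is a bounded sequence. For data $Y\in\mathbb R^d$ set
$$J(\rho)=|y(\rho)-Y|^2,\qquad J^N(\rho)=|y^N(\rho)-Y|^2 .$$
Denote the sets of minimizers by $S(Y)$ and $S^N(Y)$. If $y(S(Y))$ is a single point, we call it the *fitted output* and write it as $\hat y$.

We call $\rho^N$ an *approximate solution* if $J^N(\rho^N)\le\inf J^N+\varepsilon_N$. Approximate solutions always exist. Since $|J^N-J|\le C(1+|Y|)\varepsilon_N$, they satisfy
$$J(\rho^N)\le\min J+C(1+|Y|)\varepsilon_N. \tag{2.1}$$

The first lemma is known in essence (compare [1]). We include a short proof.

**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be nonempty and compact. For almost every $Y$ there are $\hat y\in K$ and $\theta>0$ such that*
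$$|z-Y|^2\ge|\hat y-Y|^2+\theta|z-\hat y|^2,\qquad z\in K. \tag{2.2}$$
*If $K$ is convex, this holds for every $Y$ with $\theta=1$.*

*Proof.* The convex case is the projection inequality. In general, fix a closed ball $\Omega\supset K$ and $0<\theta<1$. Let $\Omega_\theta\subset\Omega$ be the compact set of points $Y=(1-\theta)X+\theta\hat y$, where $X\in\Omega$ and $\hat y$ is a point of $K$ nearest to $X$. For $z\in K$ we have $2\langle z-\hat y,X-\hat y\rangle\le|z-\hat y|^2$, and so
$$|z-Y|^2-|\hat y-Y|^2=|z-\hat y|^2-2(1-\theta)\langle z-\hat y,X-\hat y\rangle\ge\theta|z-\hat y|^2 .$$
Two such pairs satisfy $\langle\hat y-\hat y',X-X'\rangle\ge0$, which gives $|Y-Y'|\ge(1-\theta)|X-X'|$. Thus $Y\mapsto X$ maps $\Omega_\theta$ onto $\Omega$ with Lipschitz constant $(1-\theta)^{-1}$. It follows that $|\Omega_\theta|\ge(1-\theta)^d|\Omega|$. Let $\theta\to0$ and then enlarge $\Omega$. ∎

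Together, (2.1) and (2.2) give the rate $\varepsilon_N^{1/2}$. To remove the square root we use tame geometry.

Below, *definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets are definable. So is the restriction to a compact semialgebraic set of a map that is real analytic near that set. We need the following facts from [7, 8].

- **(O1)** Sets described by first order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(O2)** A definable map on $\mathbb R^d$ is $C^1$ outside a closed null set. A definable null set has null closure.
- **(O3)** For a definable family of real functions of one variable, there is an $M$ such that each member is monotone on each of at most $M$ intervals, which cover its domain up to finitely many points.
- **(O4)** If $f,g$ are continuous and definable on a compact set and $g=0$ wherever $f=0$, then $|g|\le C|f|^\gamma$ for some $\gamma>0$ (Łojasiewicz's inequality).

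For $\Xi\subset\mathbb R^r$ and $\sigma>0$ define
$$E(Y,\sigma)=\{\rho\in\Xi:\ J(\rho)\le J(\rho')+\sigma|\rho-\rho'|\ \text{ for all }\rho'\in\Xi\},$$
$$D(Y,\sigma)=\operatorname{diam}y(E(Y,\sigma)).$$
The set $E(Y,\sigma)$ is compact, increases with $\sigma$, and contains $S(Y)$.

**Theorem 2.1.** *Let $\Xi\subset\mathbb R^r$ be compact and definable, and let $y$ be continuous and definable. Then*
$$\int_{[-R,R]^d}D(Y,\sigma)\,dY\le CR^{d-1}\sigma\qquad\text{for all }R,\sigma>0. \tag{2.3}$$
*Moreover, there is a closed null set $\mathcal Z$ such that $\sup_{\sigma>0}D(Y,\sigma)/\sigma<\infty$ for every $Y\notin\mathcal Z$.*

*Proof.* By (O1) there are definable maps $\rho_1(Y,\sigma),\rho_2(Y,\sigma)\in E(Y,\sigma)$ whose outputs $y_i=y\circ\rho_i$ satisfy $|y_1-y_2|=D$. Put
$$g=|y_1-Y|^2-|y_2-Y|^2,\qquad L=\operatorname{diam}\Xi.$$
Testing the inequality that defines $E$ for each $\rho_i$ against the other gives $|g|\le\sigma L$.

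Fix $\sigma$. Let $\mathbf e_k$ be the $k$th coordinate vector and $\partial_k=\partial/\partial Y_k$. By (O2), the maps $\rho_i$ and $y_i$ are differentiable at almost every $Y$. At such a point take $\rho'=\rho_i(Y+t\mathbf e_k,\sigma)$ in the definition of $E(Y,\sigma)$. This gives
$$0\le2t\langle y_i-Y,\partial_ky_i\rangle+\sigma|t|\,|\partial_k\rho_i|+o(|t|).$$
Both signs of $t$ are allowed, so $2|\langle y_i-Y,\partial_ky_i\rangle|\le\sigma|\partial_k\rho_i|$. On the other hand,
$$\partial_kg=2\langle y_1-Y,\partial_ky_1\rangle-2\langle y_2-Y,\partial_ky_2\rangle-2\langle y_1-y_2,\mathbf e_k\rangle .$$
Therefore
$$2|\langle y_1-y_2,\mathbf e_k\rangle|\le|\partial_kg|+\sigma|\partial_k\rho_1|+\sigma|\partial_k\rho_2|. \tag{2.4}$$

Apply (O3) to $g$ and to the coordinates of $\rho_1$ and $\rho_2$, viewed as functions of $Y_k$. The parameters of the family are $\sigma$ and the other coordinates of $Y$. On every line parallel to $\mathbf e_k$ we obtain
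$$\int|\partial_kg|\,dY_k\le2M\sigma L,\qquad\int|\partial_k\rho_i|\,dY_k\le rML,$$
with $M$ independent of the line and of $\sigma$. Integrating (2.4) over the cube and summing over $k$ proves (2.3).

For each $Y$ the function $\sigma\mapsto D(Y,\sigma)/\sigma$ is definable. By (O3) it has a limit in $[0,\infty]$ as $\sigma\to0$. Fatou's lemma and (2.3) show that the limit is finite almost everywhere. The set where it is infinite is definable, so its closure $\mathcal Z$ is null. Since $D$ is bounded, the supremum over all $\sigma$ is finite outside $\mathcal Z$. ∎

Let $\varepsilon_N'=\varepsilon_N+\operatorname{Lip}(y^N-y)$. For continuous $y^N$, define the worst error of the computed fit by
$$e_N(Y)=\max_{\rho^N\in S^N(Y),\ \rho^*\in S(Y)}\Big(|y^N(\rho^N)-y(\rho^*)|+|y(\rho^N)-y(\rho^*)|\Big).$$
This function is upper semicontinuous, hence measurable.

**Corollary 2.1.** *In the setting of Theorem 2.1, suppose that $y$ is Lipschitz and that $\varepsilon'_N$ is bounded. For $Y\notin\mathcal Z$ the fitted output is unique and $e_N(Y)\le C(Y)\varepsilon_N'$. If $Y$ is a nondegenerate Gaussian vector, then $\mathbb E\,e_N(Y)\le C\varepsilon_N'$.*

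*Proof.* Since $S(Y)\subset E(Y,\sigma)$ for all $\sigma$, uniqueness follows from $D(Y,\sigma)\to0$. The function
$$J^N-J=2\langle y-Y,y^N-y\rangle+|y^N-y|^2$$
has Lipschitz constant at most $\sigma=C(1+|Y|)\varepsilon_N'$, and we may assume $\sigma>0$. Hence $S^N(Y)\subset E(Y,\sigma)$ and $e_N(Y)\le\varepsilon_N+2D(Y,\sigma)$. This proves the pointwise bound.

By (2.3) and the monotonicity of $D$ in $\sigma$, we also have $\int_{[-R,R]^d}e_N\le CR^d\varepsilon_N'$ for $R\ge1$. Summing against the Gaussian density over cubical shells gives the last assertion. ∎

The approximations $y^N$ need not be definable. Two examples show the limits of the corollary.

*The Lipschitz norm cannot be replaced by the supremum norm.* Let $\Xi=[-1,1]$, $y(\rho)=(\rho,0)$ and $y^N(\rho)=(\rho,-N^{-1}\operatorname{dist}(\rho,N^{-1}\mathbb Z))$. Then $\varepsilon_N=1/(2N^2)$. Take $Y=(t,v)$ with $|t|<1$ and $v\ge1$. Comparison with the nearest grid point shows that a minimizer lies within $1/(2N)$ of $t$. In that range, moving toward the grid decreases $J^N$, so every minimizer is a grid point. For irrational $t$ the error is therefore at least $1/(4N)$ infinitely often.

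*There is no universal rate for the parameters.* Let $\Xi=[0,1]$, $y(\rho)=\rho^l$ with $l\ge2$, and $y^N(\rho)=\rho^l-\rho/N$. For all $Y\le-1$ we have $\rho^*=0$ and $\rho^N=(lN)^{-1/(l-1)}$.

## 3. Sampled Parabolic Systems with Unbounded Input and Output

Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple of separable real Hilbert spaces, and let $Q\subset\mathbb R^p$ be compact. For $q\in Q$ let $a(q;\cdot,\cdot)$ be a bilinear form on $V$ and let $b(q),c(q)\in V^*$. As in [17], we assume the following, uniformly in $q$.

- **(i) Boundedness.** $|a(q;\varphi,\psi)|\le\alpha_0\|\varphi\|_V\|\psi\|_V$ and $\|b(q)\|_{V^*},\|c(q)\|_{V^*}\le\alpha_0$.
- **(ii) Coercivity.** $a(q;\psi,\psi)+\lambda_0|\psi|_H^2\ge\mu_0\|\psi\|_V^2$, where $\lambda_0\ge0$ and $\mu_0>0$.
- **(iii) Measurability.** $a(q;\varphi,\psi)$, $\langle b(q),\psi\rangle$ and $\langle c(q),\psi\rangle$ are Borel functions of $q$.

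The system is
$$\langle\dot x,\psi\rangle+a(q;x,\psi)=\langle b(q),\psi\rangle u\quad(\psi\in V),\qquad x(0)=0. \tag{3.1}$$
The input equals $u_j$ on $[j\tau,(j+1)\tau)$, and we observe $\langle c(q),x(j\tau)\rangle$. We fix finitely many experiments, each with a known input and at most $n$ samples, and set $T=n\tau$. All their outputs form a vector $\mathsf y(q)\in\mathbb R^d$.

Extend the forms bilinearly to the complexified spaces and put $a_s=a+s(\cdot,\cdot)_H$. The numbers $a_{\lambda_0}(q;\psi,\bar\psi)$ have real part at least $\mu_0\|\psi\|_V^2$ and lie in a fixed sector of half angle $\vartheta<\pi/2$. Choose $\pi/2<\beta'<\beta<\pi-\vartheta$ and let
$$\Sigma=\{\lambda_0+\zeta:\ \zeta\ne0,\ |\arg\zeta|<\beta\}.$$
The angle between $\zeta|\psi|_H^2$ and $a_{\lambda_0}(q;\psi,\bar\psi)$ is at most $\beta+\vartheta<\pi$. With $\mu_1=\mu_0\sin(\beta+\vartheta)$, it follows that for $s\in\Sigma$
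$$|a_s(q;\psi,\bar\psi)|\ge\mu_1\|\psi\|_V^2,\qquad|a_s(q;\varphi,\psi)|\le C(1+|s|)\|\varphi\|_V\|\psi\|_V. \tag{3.2}$$

By the Lax–Milgram lemma there are unique $w(s;q)$ and $z(s;q)$ such that, for all $\psi$,
$$a_s(q;w,\psi)=\langle b(q),\psi\rangle,\qquad a_s(q;\psi,z)=\langle c(q),\psi\rangle .$$
They are bounded in $V$ on $\Sigma\times Q$ and holomorphic in $s$. They are Borel in $q$, being pointwise limits of their Galerkin approximations. The transfer function is $G(s;q)=\langle c(q),w(s;q)\rangle$.

For $\omega>0$ let $\Gamma_\omega=\{\lambda_0+\omega+ve^{\pm i\beta'}:v\ge0\}$, oriented upward. The contour representation of an analytic semigroup [19] gives the step response
$$\Phi(t;q)=\frac1{2\pi i}\int_{\Gamma_\omega}e^{st}G(s;q)\,\frac{ds}s\quad(t>0),\qquad\Phi(0;q)=0. \tag{3.3}$$
The output at time $j\tau$ is $\sum_{l<j}K_{j-l}(q)u_l$, where $K_j(q)=\Phi(j\tau;q)-\Phi((j-1)\tau;q)$. With $\Gamma=\Gamma_1$, we conclude that
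$$\mathsf y(q)=\int_\Gamma\mathbf k(s)G(s;q)\,ds,\qquad|\mathbf k(s)|\le Ce^{-2\kappa|s|}. \tag{3.4}$$
Here $\kappa=\tau|\cos\beta'|/2$, and $\mathbf k:\Gamma\to\mathbb C^d$ does not depend on $q$.

If an experiment of length $n$ has $u_0\ne0$, its outputs determine $K_1,\dots,K_n$ through an invertible triangular matrix. A rate for the fitted output is then also a rate for the fitted convolution kernel, which is the object needed for deconvolution.

**Lemma 3.1.** *If $a,b,c$ are real analytic in norm near $Q$, then so is $\mathsf y$.*

*Proof.* Extend $a,b,c$ holomorphically in $q$. On a small complex neighborhood of $Q$, the first inequality of (3.2) holds with $\mu_1/2$ for all $s\in\Sigma$. There $G(s;\cdot)$ is holomorphic and bounded uniformly in $s$. Now use (3.4). ∎

## 4. Random Parameters and Galerkin Approximation in Bochner Spaces

Let $\pi$ be any Borel probability measure on $Q$ and let $\mathcal V_\pi=L^2_\pi(Q;V)$. Following [13, 17], integrate $a_s$, $b$ and $c$ against $\pi$. This gives a form $\mathfrak a_s$ and functionals $\mathfrak b,\mathfrak c$ on $\mathcal V_\pi$. Assumptions (i) and (ii), and hence (3.2), hold for them with the same constants.

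The functions $w(s)=w(s;\cdot)$ and $z(s)=z(s;\cdot)$ solve the averaged equations for every $\pi$. The mean output $y(\pi)=\int\mathsf y\,d\pi$ is given by (3.4) with $G(s;\pi)=\mathfrak c(w(s))$.

Given a finite dimensional real subspace $\mathcal U^N\subset\mathcal V_\pi$, the approximating system is the averaged form of (3.1), with state and test functions in $\mathcal U^N$. Define $w^N,z^N$ in the complexification of $\mathcal U^N$ by
$$\mathfrak a_s(w^N,\chi)=\mathfrak b(\chi),\qquad\mathfrak a_s(\chi,z^N)=\mathfrak c(\chi)\qquad(\chi\in\mathcal U^N).$$
The transfer function $G^N(s;\pi)=\mathfrak c(w^N)$ is holomorphic on $\Sigma$ and bounded there, uniformly in $N$ and $\pi$. The step response $\Phi^N$, kernel $K_j^N$ and output $y^N(\pi)$ are given by the formulas of Section 3 with $G^N$ in place of $G$.

We also allow $\mathcal U^N=L^2_\pi(Q;V^N)$ with $V^N\subset V$ finite dimensional. Then the equations decouple in $q$, and $y^N(\pi)=\int\mathsf y^N d\pi$, where $\mathsf y^N(q)$ is the Galerkin output of (3.1) on $V^N$.

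**Lemma 4.1.** *Let $\mathcal U^N$ be spanned by finitely many fixed bounded Borel functions. If $\pi_l(B)\to\pi(B)$ for every Borel set $B$, then $y^N(\pi_l)\to y^N(\pi)$.*

*Proof.* Write $\mathcal U^N=\mathcal U_0\oplus\mathcal U_1$, where $\mathcal U_0$ consists of the functions that vanish $\pi$-almost everywhere. They all vanish outside a single $\pi$-null set $B$.

Fix $s\in\Gamma$. Choose a representative of the Galerkin solution for $\pi_l$, and let $v_l$ be its component in $\mathcal U_1$. The Galerkin solutions are bounded in $\mathcal V_{\pi_l}$. For $\chi\in\mathcal U_1$, the Cauchy–Schwarz inequality therefore gives
$$\int_{Q\setminus B}a_s(q;v_l,\chi)\,d\pi_l=\int_Q\langle b,\chi\rangle\,d\pi_l+O(\pi_l(B)^{1/2}),$$
$$G^N(s;\pi_l)=\int_{Q\setminus B}\langle c,v_l\rangle\,d\pi_l+O(\pi_l(B)^{1/2}).$$
The matrix of the first system converges to the Galerkin matrix for $\pi$ on $\mathcal U_1$, which is invertible. Hence $v_l$ converges to the Galerkin solution for $\pi$, and $G^N(s;\pi_l)\to G^N(s;\pi)$. Dominated convergence in (3.4) completes the proof. ∎

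**Remark 4.1.** Several inputs and outputs are handled by applying the estimates below to each pair of channels. A bounded Borel initial state $x_0(q)\in H$ adds one more channel. Its response at $t\ge\tau$ is (3.3) without the factor $1/s$ and with $b$ replaced by $(x_0,\cdot)_H$. The same holds for the Galerkin system started from the orthogonal projection of $x_0$. We keep to (3.1) to simplify the notation.

## 5. Approximation and Rates of Convergence

### 5.1. The Estimation Problems

Let $\{\pi(\rho):\rho\in\Xi\}$ be the feasible distributions. The trial spaces may depend on $\rho$. We use the notation of Section 2 with $y(\rho)=y(\pi(\rho))$ and $y^N(\rho)=y^N(\pi(\rho))$. Our basic assumption is the following.

**(C)** $\Xi$ is a compact metric space and $y$ is continuous on $\Xi$.

Continuity of $y$ holds if $\pi(\rho)$ is *setwise continuous*, meaning that $\pi(\rho)(B)$ is continuous for each Borel set $B$. By Scheffé's lemma this covers the families of [17]. It also holds if $\pi(\rho)$ is weakly continuous and $a,b,c$ are norm continuous in $q$.

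We measure the quality of the trial spaces by
$$\Delta_N=\sup_{\rho\in\Xi}\int_\Gamma e^{-\kappa|s|}\operatorname{dist}(w(s),\mathcal U^N)\operatorname{dist}(z(s),\mathcal U^N)\,|ds|,$$
with distances taken in $\mathcal V_{\pi(\rho)}$. The counterpart of Assumption (v) of [17] is that $\operatorname{dist}(\psi,\mathcal U^N)\to0$ for every bounded Borel $\psi:Q\to V$, along every convergent sequence of parameters. It implies $\Delta_N\to0$, by compactness of $\Xi$ and dominated convergence.

The full rate will be proved in two settings.

**(A) Analytic parametric families.** The following conditions hold.

- $\Xi\subset\mathbb R^r$ is compact, convex and semialgebraic.
- There is a probability measure $\nu$ on a compact set $\hat Q\subset\mathbb R^p$ such that $\pi(\rho)$ is the image of $f(\rho,\cdot)\nu$ under an injective map $\phi(\rho,\cdot):\hat Q\to Q$. The functions $\phi$ and $f>0$ are real analytic near $\Xi\times\hat Q$.
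- Either $\phi$ is independent of $\rho$, or $a,b,c$ are real analytic near $Q$.
- The trial spaces are obtained by transporting a fixed finite dimensional space $\mathcal U^N\subset L^2_\nu(\hat Q;V)$ with $\phi(\rho,\cdot)$.

This includes meshes that move with an unknown support, as in the computations of [17]. Put $w_\rho(s)=w(s;\phi(\rho,\cdot))$ and define $z_\rho(s)$ likewise. With distances in $L^2_\nu(\hat Q;V)$, let
$$d_N(\psi_\rho)=\operatorname{dist}(\psi_\rho,\mathcal U^N)+\sum_{l=1}^r\operatorname{dist}(\partial_{\rho_l}\psi_\rho,\mathcal U^N),$$
$$\Delta_N'=\sup_{\rho\in\Xi}\int_\Gamma e^{-\kappa|s|}d_N(w_\rho(s))\,d_N(z_\rho(s))\,|ds| .$$

**(B) All probability measures.** $Q$ is compact, convex and semialgebraic, and $a,b,c$ are real analytic near $Q$. The set $\Xi$ consists of all probability measures on $Q$, with the Wasserstein metric $W_1$. The trial spaces are $L^2_\pi(Q;V^N)$.

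In setting (B), let $\varepsilon_N'=\sup_Q|\mathsf y^N-\mathsf y|+\operatorname{Lip}(\mathsf y^N-\mathsf y)$. Let $\Delta_N'$ be the quantity above for the family $\{\delta_q:q\in Q\}$, which satisfies (A) with $\hat Q$ a single point. By Carathéodory's theorem it suffices to minimize over measures with at most $d+1$ atoms, so the approximating problems are again finite dimensional.

Both (A) and (B) imply (C). Under (A), the map $y(\rho)=\int\mathsf y(\phi(\rho,\xi))f(\rho,\xi)\,d\nu(\xi)$ is real analytic near $\Xi$. This is immediate if $\phi$ is independent of $\rho$, and follows from Lemma 3.1 otherwise.

### 5.2. Resolvent Estimates for the Output and Its Gradient

The next lemma replaces the Trotter–Kato argument of [17].

**Lemma 5.1.** *Under (i)–(iii), $\varepsilon_N\le C\Delta_N$, where $C$ does not depend on the feasible measures or the trial spaces. Under (A) or (B), also $\varepsilon_N'\le C\Delta_N'$.*

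*Proof.* Put $e=w-w^N$ and $e^*=z-z^N$. For $\chi$ in the complexified trial space we have $\mathfrak a_s(e,\chi)=\mathfrak a_s(\chi,e^*)=0$. This space is closed under conjugation, so
$$\mu_1\|e\|^2\le|\mathfrak a_s(e,\bar e)|=|\mathfrak a_s(e,\overline{w-\chi})| .$$
The same argument applies to $e^*$. By (3.2),
$$\|e\|\le C(1+|s|)\operatorname{dist}(w,\mathcal U^N),\qquad\|e^*\|\le C(1+|s|)\operatorname{dist}(z,\mathcal U^N). \tag{5.1}$$
Moreover,
$$G-G^N=\mathfrak c(e)=\mathfrak a_s(e,z)=\mathfrak a_s(e,e^*). \tag{5.2}$$
Insert these relations in (3.4). The powers of $1+|s|$ are absorbed by one factor $e^{-\kappa|s|}$, and the first assertion follows.

Under (A), pull everything back to $L^2_\nu(\hat Q;V)$. Since $f$ lies between positive constants, (3.2) and (5.1) persist with new constants. The forms and functionals are $C^1$ in $\rho$ in norm, with $\|\partial\mathfrak a_s\|\le C(1+|s|)$ for $\partial=\partial_{\rho_l}$. Consequently $w_\rho,z_\rho,w^N,z^N$ are $C^1$ in $\rho$. Differentiating (5.2) gives
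$$\partial(G-G^N)=(\partial\mathfrak a_s)(e,e^*)+\mathfrak a_s(\partial w_\rho-\partial w^N,e^*)+\mathfrak a_s(e,\partial z_\rho-\partial z^N).$$
The derivatives $\partial w^N$ and $\partial z^N$ lie in the fixed trial space. By Galerkin orthogonality we may replace them with best approximations of $\partial w_\rho$ and $\partial z_\rho$. Hence
$$|G-G^N|+|\nabla_\rho(G-G^N)|\le C(1+|s|)^3d_N(w_\rho)\,d_N(z_\rho).$$
Now (3.4) gives $\|y^N-y\|_{C^1(\Xi)}\le C\Delta_N'$, and convexity of $\Xi$ gives the Lipschitz bound. For (B), apply this result to the family $\{\delta_q\}$. ∎

The sequences $\Delta_N$ and $\Delta'_N$ are bounded, because every trial space contains zero. The results of Section 2 are therefore available.

### 5.3. Application to the Distribution Estimation Problem

We can now prove the main theorem. In its pointwise bounds for the estimators, the constants may depend on $Y$, but not on $N$ or on the choice of $\rho^N$.

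**Theorem 5.1.** *Assume (i)–(iii) and (C), and let $\rho^N$ be approximate solutions.*

**(a)** *We have $\varepsilon_N\le C\Delta_N$. If $\varepsilon_N\to0$, then $\operatorname{dist}(\rho^N,S(Y))\to0$ for every $Y$. For almost every $Y$, and for every $Y$ if $y(\Xi)$ is convex, the fitted output is unique and*
$$|y^N(\rho^N)-\hat y|+|y(\rho^N)-\hat y|\le C\varepsilon_N^{1/2}.$$
*Exact solutions exist if $\pi(\rho)$ is setwise continuous and each trial space is spanned by finitely many fixed bounded Borel functions.*

**(b)** *Under (A) or (B), exact solutions exist and $\varepsilon_N'\le C\Delta_N'$. There is a closed null set $\mathcal Z$, independent of the trial spaces, with the following property. For $Y\notin\mathcal Z$ the fitted output is unique, and all $\rho^N\in S^N(Y)$ satisfy*
$$|y^N(\rho^N)-\hat y|+|y(\rho^N)-\hat y|\le C\varepsilon_N' .$$
*If $Y$ is a nondegenerate Gaussian vector, then $\mathbb E\,e_N(Y)\le C\varepsilon_N'$.*

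**(c)** *Under (A) or (B), for every $Y$ there is a $\gamma>0$ such that $\operatorname{dist}(\rho^N,S(Y))\le C\varepsilon_N^\gamma$.*

**(d)** *Under (A), suppose that $y$ is injective on $\Xi$ and has injective derivative at every point of $\Xi$. For $Y\notin\mathcal Z$ the solution $\rho^*$ is unique, and $|\rho^N-\rho^*|\le C\varepsilon_N'$ for all $\rho^N\in S^N(Y)$.*

*Proof.* The bounds on $\varepsilon_N$ and $\varepsilon'_N$ are Lemma 5.1.

(a) If $\varepsilon_N\to0$, then (2.1) shows that every accumulation point of $\rho^N$ lies in $S(Y)$. Compactness gives convergence of the distance. The rate follows from (2.1) and Lemma 2.1 with $K=y(\Xi)$. Existence follows from Lemma 4.1.

(b) Under (A), the map $y$ is definable and Lipschitz and $y^N$ is continuous. So solutions exist and Corollary 2.1 applies.

Under (B), let $\Xi'$ be the set of $\rho=(\alpha,q_0,\dots,q_d)$, where $\alpha$ is a probability vector and $q_l\in Q$. Put $\pi(\rho)=\sum\alpha_l\delta_{q_l}$. The set $\Xi'$ is compact and semialgebraic, and $y(\rho)=\sum\alpha_l\mathsf y(q_l)$ is analytic. The error $\sum\alpha_l(\mathsf y^N-\mathsf y)(q_l)$ has supremum and Lipschitz constant at most $C\varepsilon_N'$.

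By Carathéodory's theorem, each of $y$ and $y^N$ has the same range on $\Xi'$ as on $\Xi$. Thus minimizers exist, and each minimizer over $\Xi$ has the same output as a minimizer of the same objective over $\Xi'$. Apply Corollary 2.1 on $\Xi'$ and use $|y-y^N|\le\varepsilon_N$.

(c) Under (A), apply (O4) to $J-\min J$ and $\operatorname{dist}(\cdot,S(Y))$, and use (2.1).

Under (B), the sets $y(\Xi)$ and $S(Y)=\{\pi:y(\pi)=\hat y\}$ are convex. Hence $g(\pi)=\operatorname{dist}_{W_1}(\pi,S(Y))$ is convex and continuous. We claim that for some $\gamma>0$,
$$g(\pi)\le C|y(\pi)-\hat y|^{2\gamma}\qquad\text{for all }\pi\in\Xi. \tag{5.3}$$
For measures with at most $d+1$ atoms, apply (O4) on $\Xi'$ to $|y-\hat y|$ and to the Euclidean distance from its zero set. This gives (5.3), because $\rho\mapsto\pi(\rho)$ is Lipschitz into $W_1$.

Now let $\pi$ have finite support. The probability measures on that support with output $y(\pi)$ form a polytope cut out of the positive orthant by $d+1$ linear equations. Its vertices have at most $d+1$ atoms, so convexity of $g$ gives (5.3) for $\pi$ with the same constants. The general case follows by density. Finally, combine (5.3) with (a).

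(d) A $C^1$ injective immersion on a compact convex set satisfies $|\rho-\rho'|\le C|y(\rho)-y(\rho')|$. Indeed, Taylor's formula gives this near the diagonal, and compactness gives it elsewhere. Now use (b). ∎

### 5.4. Trial Spaces with Geometric Convergence

The dimension of a tensor product space grows exponentially with $p$. This can be avoided, because $w(s;\cdot)$ does not depend on $\pi$: a single rational Krylov space serves all distributions. For a fixed system, the construction and bounds of this type are familiar [5, 9]. What matters here is the uniformity in $\pi$.

**Theorem 5.2.** *Assume (i)–(iii). There are $C,c_0>0$, depending only on $\alpha_0,\mu_0,\lambda_0$ and the embedding constant of $V$ in $H$, with the following property. For each $N\ge C\log2n$ there is a space $\mathcal U^N$ of bounded Borel functions, of dimension at most $N$, such that for every probability measure $\pi$,*
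$$\sum_{j=1}^n|K_j(\pi)-K_j^N(\pi)|\le Ce^{\lambda_0T}\log(2n)\,e^{-c_0N/\log2n}.$$
*Under (C), the fitted outputs therefore converge at the rate $O(e^{-c_0N/(2\log2n)})$ for almost every $Y$.*

*Proof.* Let $\varkappa=\pi/(2\beta)$ and $\kappa_0=|\cos\beta'|$. By compactness there is a $\gamma_0>0$ such that
$$\Big|\frac{\xi^\varkappa-1}{\xi^\varkappa+1}\Big|\le e^{-2\gamma_0}\qquad\text{for }\tfrac12\le|\xi|\le2,\ |\arg\xi|\le\beta'.$$
Put $L=\lceil\log_2((1+4n/\kappa_0)/\sin\beta')\rceil$ and $\ell=\lfloor(N-1)/L\rfloor$. The lower bound on $N$ ensures that $\ell\ge1$. Set $\omega=\gamma_0\ell/T$ and
$$\zeta_i=2^{i/\ell}\omega\sin\beta',\qquad\mathcal U^N=\operatorname{span}\{w(\lambda_0+\zeta_i;\cdot):0\le i\le\ell L\}.$$

The function $F(\zeta)=(G-G^N)(\lambda_0+\zeta;\pi)$ is holomorphic and bounded by $C$ for $|\arg\zeta|<\beta$. By (5.1) and (5.2), it vanishes at each $\zeta_i$. Map the sector onto a half plane and divide out the Blaschke product. This gives
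$$|F(\zeta)|\le C\prod_i\Big|\frac{\zeta^\varkappa-\zeta_i^\varkappa}{\zeta^\varkappa+\zeta_i^\varkappa}\Big|.$$

Let $\zeta=\omega+ve^{\pm i\beta'}$ and $\tau\le t\le T$. If $v\le4\gamma_0\ell/(\kappa_0\tau)$, then $\zeta_0\le|\zeta|\le2^L\zeta_0$. At least $\ell$ nodes then lie within a factor two of $|\zeta|$, so $|F(\zeta)|\le Ce^{-2\gamma_0\ell}$. For larger $v$ we have $e^{-\kappa_0vt/2}\le e^{-2\gamma_0\ell}$. In both cases
$$|e^{(\lambda_0+\zeta)t}F(\zeta)|\le CA\,e^{-\kappa_0vt/2},\qquad A=e^{\lambda_0T-\gamma_0\ell}.$$
By (3.3), the difference $\Psi=\Phi-\Phi^N$ satisfies $|\Psi'(t)|\le CA/t$ and
$$|\Psi(\tau)|\le CA\int_0^\infty\frac{e^{-\kappa_0v\tau/2}}{\omega+v}\,dv\le CA\log2n .$$
The sum in the theorem is at most $|\Psi(\tau)|+\int_\tau^T|\Psi'|\,dt\le CA\log2n$. Since $\ell$ is at least a constant multiple of $N/\log2n$, the estimate follows. The last assertion is Theorem 5.1(a). ∎

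This theorem bounds the state dimension. Assembling the matrices still requires elliptic solves and integration over $Q$.

## 6. Examples

We return to the two diffusion models of [17]. Let $H=L^2(0,1)$ and $\langle c,\psi\rangle=\psi(\eta_0)$. Let $Q$ be a compact box whose points have positive coordinates.

- **Dirichlet model.** Here $V=\{\psi\in H^1(0,1):\psi(0)=0\}$, $a(q;\varphi,\psi)=q\int_0^1\varphi'\psi'$, $\langle b,\psi\rangle=\psi(1)$ and $0<\eta_0\le1$.
- **Robin model.** Here $V=H^1(0,1)$, $a(q;\varphi,\psi)=q_1\int_0^1\varphi'\psi'+\varphi(0)\psi(0)$, $\langle b(q),\psi\rangle=q_2\psi(1)$ and $0\le\eta_0\le1$.

A *truncated analytic family* has densities proportional to a positive real analytic function of $(q,\theta)$ on a nondegenerate box $[q_-,q_+]\subset Q$. The parameter $\rho=(q_-,q_+,\theta)$ ranges over a compact convex semialgebraic set $\Xi$. We take $\hat Q=[0,1]^p$ with Lebesgue measure and $\phi(\rho,\xi)=q_-+(q_+-q_-)\xi$, coordinatewise.

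Let $V_h\subset V$ be the linear splines on a uniform mesh of width $h$. Let $\mathcal S_m^k$ be the piecewise polynomials of degree at most $k$ in each variable on the uniform grid of $m^p$ cells in $\hat Q$. With $\mathcal U^N=\mathcal S_m^k\otimes V_h$, assumption (A) holds. The scheme of [17] is the case $k=0$. For $k\ge1$, the upper bounds below also hold if continuity is imposed on $\mathcal S_m^k$.

### 6.1. One or Two Random Parameters; Rates for the Fitted Output

**Theorem 6.1.** *Consider either model.*

**(a)** *For a truncated analytic family, $e_N(Y)\le C(h^2+m^{-2k-2})$ for almost every $Y$.*

**(b)** *For the fit over all probability measures on $Q$ with $V^N=V_h$, we have $e_N(Y)\le Ch^2$ for almost every $Y$. For every $Y$, the $W_1$ distance from the estimators to $S(Y)$ is $O(h^\gamma)$ for some $\gamma>0$.*

*Proof.* For a mesh point $x$, let $z^x(s;q)$ solve $a_s(q;\psi,z^x)=\psi(x)$ for all $\psi$. The form is symmetric, so $w$ equals $z^1$ or $q_2z^1$.

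The form is also affine in $q$. Differentiating the equation and using (3.2) gives $\|\partial_q^\alpha z^x\|_V\le C_\alpha$, uniformly in $x$ and $s\in\Sigma$. On each mesh interval, $(z^x)''=sz^x/q_1$, where $q_1=q$ in the Dirichlet model. Therefore
$$|(\partial_q^\alpha z^x)''|\le C_\alpha(1+|s|)\quad\text{on each mesh interval}. \tag{6.1}$$
Apply the nodal interpolation operator $I_h$, which is uniformly bounded on $V$, and then interpolate in $\xi$. This yields
$$d_N(z^x_\rho)+d_N(w_\rho)\le C(1+|s|)(h+m^{-k-1}). \tag{6.2}$$

The point $\eta_0$ need not be a mesh point, so we replace $c$ by $c_h=c\circ I_h$. This leaves $y^N$ unchanged. It changes $G$ by $\int(w-I_hw)(\eta_0)\,d\pi(\rho)$. By (6.1), this quantity and its gradient in $\rho$ are $O((1+|s|)h^2)$.

The functional $c_h$ is a convex combination of two nodal evaluations. Hence it is bounded uniformly in $h$, and its dual solution satisfies (6.2). The proof of Lemma 5.1, together with (3.4), gives
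$$\|y^N-y\|_{C^1(\Xi)}\le C(h^2+m^{-2k-2}).$$
Write $\mathsf y^h$ for the Galerkin output of (3.1) on $V_h$. The same argument for the family $\{\delta_q\}$ gives
$$\|\mathsf y^h-\mathsf y\|_{C^1(Q)}\le Ch^2. \tag{6.3}$$
Both assertions now follow from Theorem 5.1. ∎

In the Robin model the output is $q_2$ times a function of $q_1$. If the two are independent, the data depend on the law of $q_2$ only through its mean. Thus identifiability fails already for uniform laws on rectangles, while Theorem 6.1 still applies.

### 6.2. One Random Parameter; Truncated Uniform, Exponential and Normal Laws

For the Dirichlet model we verify the hypothesis of Theorem 5.1(d) and show that the rate is attained. In this subsection, *distribution* means a generalized function.

**Lemma 6.1.** *In the Dirichlet model, a distribution $\Lambda$ with compact support in $(0,\infty)$ that annihilates every $K_j$ is zero.*

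*Proof.* Let $\omega_i=(i-\frac12)\pi$. Expansion in the eigenfunctions $\sqrt2\sin(\omega_i\eta)$ gives, for $j\ge2$,
$$K_j(q)=\sum_{i\ge1}g_i(q)e^{-(j-1)q\omega_i^2\tau},\qquad g_i(q)=2\sin\omega_i\,\sin(\omega_i\eta_0)\frac{1-e^{-q\omega_i^2\tau}}{q\omega_i^2}.$$
For $P\in C^\infty[0,1]$ with $P(0)=0$, put $F_P(q)=\sum_ig_i(q)P(e^{-q\omega_i^2\tau})$. On compact sets, each derivative of the $i$th term is bounded by a seminorm of $P$ times a power of $\omega_i$ times $e^{-q\omega_i^2\tau}$. So $P\mapsto F_P$ is continuous into $C^\infty(0,\infty)$. By hypothesis $\Lambda(F_P)=0$ for polynomials with $P(0)=0$. By density this holds for all the functions $P$ considered.

Suppose that $\Lambda\ne0$, and let $q_0=\min\operatorname{supp}\Lambda$. Let $\psi$ be a test function supported in $(q_0/2,2q_0)$. Since $g_1>0$, we can choose $P$ with $g_1(q)P(e^{-q\omega_1^2\tau})=\psi(q)$ for all $q>0$. Since $\omega_i^2\ge9\omega_1^2$ for $i\ge2$, all other terms of $F_P$ vanish for $q>q_0/2$. Hence $\Lambda(\psi)=\Lambda(F_P)=0$. This contradicts $q_0\in\operatorname{supp}\Lambda$. ∎

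Consider densities proportional to $\exp(\theta_1q+\dots+\theta_lq^l)$ on $[q_-,q_+]$. The cases $l=0,1,2$ include the truncated uniform, exponential and normal laws.

**Theorem 6.2.** *Take the Dirichlet model, a truncated analytic family of this form, and one experiment with $n$ samples and $u_0\ne0$. There is an $n_0=n_0(\Xi,\tau,\eta_0,k)$ such that the following hold for $n\ge n_0$.*

**(a)** *For almost every $Y$ the solution $\rho^*$ is unique, and all $\rho^N\in S^N(Y)$ satisfy*
$$|\rho^N-\rho^*|\le C(h^2+m^{-2k-2}).$$

**(b)** *Let $l=0$, impose no continuity on $\mathcal S^k_m$, and let $m\to\infty$ with $h=o(m^{-k-1})$. For almost every $Y$ whose solution lies in the interior of $\Xi$, there is a $c_1>0$ such that*
$$c_1m^{-2k-2}\le|\rho^N-\rho^*|\le Cm^{-2k-2}\qquad\text{for all large }m.$$
*If $\Xi$ has interior points, these $Y$ form a set of positive measure.*

*Proof.* The output is an invertible linear image of $(K_1,\dots,K_n)$. We use the following consequence of Lemma 6.1. Let $\Lambda_\alpha$ be nonzero distributions with compact support in $(0,\infty)$, indexed by a compact set, such that each $\Lambda_\alpha(K_j)$ is continuous in $\alpha$. Then, for all large $n$, we have $\Lambda_\alpha(\mathsf y)\ne0$ for every $\alpha$. Indeed, the compact sets $\{\alpha:\Lambda_\alpha(K_j)=0\text{ for }j\le n\}$ decrease and have empty intersection.

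(a) The derivative $\partial_v\pi(\rho)$ is nonzero for each unit vector $v$. To see this, note that its atoms at $q_\pm$ vanish only if the two endpoint components of $v$ vanish. Its absolutely continuous part then vanishes only if $\sum_iv_{\theta_i}q^i$ is constant, which forces $v=0$.

Hence $y$ has injective derivative on $\Xi$ for some $n_1$. It therefore separates distinct points at distance less than some $\delta>0$. Adding samples preserves both properties. Now apply the observation above to $\pi(\rho)-\pi(\rho')$ on the compact set $|\rho-\rho'|\ge\delta$. It shows that $y$ is injective for all large $n$. Theorem 5.1(d) and the $C^1$ estimate in the proof of Theorem 6.1 give (a).

(b) On each cell, use the Lagrange basis at the $k+1$ Gauss points. The integrands in the Galerkin equations are polynomials in $\xi$ of degree at most $2k+1$. Gauss quadrature is exact for them, so the equations decouple, as in [3]. Thus $y^N(\rho)$ is the composite Gauss rule applied to $\xi\mapsto\mathsf y^h(\phi(\rho,\xi))$.

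Put $\epsilon=m^{-2k-2}$. For smooth $F$, this rule equals
$$\int_0^1F-\gamma_k\epsilon\int_0^1F^{(2k+2)}+O\big(m^{-1}\epsilon\|F\|_{C^{2k+3}}\big),$$
where $\gamma_k>0$. Apply this formula to $\mathsf y\circ\phi$ and its derivatives in $\rho$, and use (6.3). We obtain $y^N=y+\epsilon g+o(\epsilon)$ in $C^1(\Xi)$, where
$$g(\rho)=-\gamma_k(q_+-q_-)^{2k+1}\big(\mathsf y^{(2k+1)}(q_+)-\mathsf y^{(2k+1)}(q_-)\big).$$

Write $\partial_\pm=\partial/\partial q_\pm$. The vectors $\partial_-y$, $\partial_+y$ and $\partial_+g$ result from applying three distributions to $\mathsf y$. The first two are linearly independent measures, and the third has order exactly $2k+2$. Apply the observation above to their combinations with unit coefficient vectors. After increasing $n_0$, the three vectors are linearly independent for every $\rho\in\Xi$.

Uniformly on $\Xi$,
$$\partial_+J^N=\partial_+J+2\epsilon B+o(\epsilon),\qquad B(\rho,Y)=\langle\partial_+y,g\rangle+\langle y-Y,\partial_+g\rangle .$$
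Suppose that (a) holds for $Y$, that $\rho^*$ is interior, and that $B(\rho^*,Y)\ne0$. For large $m$ the point $\rho^N$ is interior too. Then $\partial_+J^N(\rho^N)=\partial_+J(\rho^*)=0$, and so
$$C|\rho^N-\rho^*|\ge|\partial_+J(\rho^N)-\partial_+J(\rho^*)|\ge\epsilon|B(\rho^*,Y)| .$$

It remains to exclude $B(\rho^*,Y)=0$. The equations $\partial_-J=\partial_+J=B=0$ have linearly independent gradients in $Y$. They therefore define a manifold of dimension $n-1$ in $\operatorname{int}\Xi\times\mathbb R^n$, whose projection to $\mathbb R^n$ is null. This proves the lower bound for almost every $Y$ with an interior solution.

Finally, let $\rho_0$ be an interior point of $\Xi$. By injectivity of $y$, all $Y$ close enough to $y(\rho_0)$ have interior solutions. ∎

For uniform laws, with interior solutions and the spatial mesh refined fast enough, the piecewise constant scheme of [17] thus has order exactly two in $1/m$ for almost all data. First order splines have order at least four. In this case the question raised in [17] has an affirmative answer.

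## 7. Concluding Remarks

Our estimates compare the computed estimator with the exact estimator for the same data. They do not address the statistical error. The full rate concerns global minimizers, the pointwise constants depend on the data, and $n_0$ in Theorem 6.2 is not explicit.

Without identifiability, the full rate is a statement about fitted outputs. For the distributions themselves we obtain a Hölder rate, and the second example in Section 2 shows why the abstract argument gives no universal exponent. It would be useful to determine that exponent for the nonparametric biosensor model. In setting (B) the atoms are free to move, and we make no claim of a full rate for the fixed grids of [2].
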